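\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Iterated Fast Gradient Sign Method Cannot Erase\\ Max-Pooled Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much the iterated fast gradient sign method (IFGSM, also called PGD) gains on ReLU convolutional nets that subtract the image mean and end in global max pooling. On large Gaussian images, the attack raises the pooled features that should go up, but it does not lower those that should go down. This holds for every budget, all step sizes and any number of iterations. For one convolutional layer with almost any weights, we find the exact limiting gains of IFGSM and of the optimal attack. With random weights and many channels, IFGSM obtains exactly one half of the optimal gain. Against a detector it obtains nothing, although the loss is concave. We prove corresponding upper bounds for deep nets, and show that an average-pooled branch can take the place of mean subtraction. Momentum with decay and Adam do not remove the obstruction, while a single step with a modified backward pass does.
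\end{abstract}

\section{Introduction}
Small perturbations of an image can change the prediction of a neural net \cite{Szegedy}. The usual way to look for them is the fast gradient sign method (FGSM) \cite{Goodfellow} and its clipped iteration IFGSM \cite{Kurakin}, known also as the PGD attack. Madry et al.\ \cite{Madry} gave evidence that this iteration is essentially the strongest first-order attack, and it has become the standard test of robustness. The test is only meaningful if the attack comes close to the best perturbation.

The existing theory supports gradient attacks. Dou, Osher and Wang \cite{DOW} proved that one FGSM step moves the loss of a ReLU convolutional net (CNN) in the intended direction when the step is small enough. They observed that iterating strengthens the attack, and they raised the problem of relating the loss quantitatively to the attack strength. For random fully connected nets, Daniely and Schacham \cite{DS}, Bubeck et al.\ \cite{BCGT}, Bartlett et al.\ \cite{BBC} and Montanari and Wu \cite{MW} proved that gradient methods find very small adversarial perturbations. For random CNNs, Daniely \cite{Daniely} proved that such perturbations exist, and Daniely and Mehalel \cite{DM} proved that one gradient step finds them when the activation is smooth.

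The evidence in the other direction comes from experiments and from specially built examples. Athalye et al.\ \cite{Athalye} showed that many defenses only obscure the gradient. Lee and Chandrakasan \cite{LC} reported that the kinks of ReLU and max pooling can inflate measured robustness, and Yang et al.\ \cite{Yang} questioned the use of the sign. In optimization, Karimireddy et al.\ \cite{KRSJ} constructed convex functions on which sign descent does not converge, and Parshakova et al.\ \cite{Muon} extended this to momentum. Our mechanism is related to the stochastic counterexamples of \cite{KRSJ,Reddi}, where frequent small gradients outvote rare large ones. We know of no published result that computes what IFGSM loses on a standard architecture with typical weights.

In this paper, we do so for CNNs with global max pooling. We treat two models. The \emph{centered} model subtracts the image mean first. The \emph{concatenated} model feeds both the maximum and the average of each feature map to the output layer, a combination used for example in \cite{HR,CBAM}. Our bounds on IFGSM hold for all step sizes and all numbers of iterations, and hence for the best iterate.
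\begin{itemize}
\item On large Gaussian images we obtain a linear law between the attack strength and the gain in the max-pooled features (Theorem~\ref{thm:law}). It is exact for one convolutional layer with almost any weights. It is an upper bound at any depth, under two conditions on the weights.
\item In the centered model, the fractions of the optimal gain that IFGSM obtains on a margin $L$ and on the opposite margin $-L$ add up to at most one. If the attack must lower every feature, the fraction is zero. Robust accuracy measured by IFGSM can then tend to $100\%$ while the true value tends to $0\%$ (Corollary~\ref{cor:half}).
\item For one random convolutional layer, the expected fraction tends to $1/2$ in both models. It is at most $1/2$ in the centered model when any fixed number of wide random $1\times1$ layers is added (Theorems~\ref{thm:one} and~\ref{thm:deep}).
\item A nonasymptotic form of the obstruction applies to deterministic images and to trained weights (Theorems~\ref{thm:det} and~\ref{thm:tile}).
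\end{itemize}

Section~\ref{sec:attacks} defines the attack and the models. Sections~\ref{sec:det}, \ref{sec:gauss} and~\ref{sec:random} treat a given image, random images and random weights, in that order. Section~\ref{sec:mod} studies modified attacks, and Section~\ref{sec:end} discusses what remains open.

\section{Adversarial Attacks on Pooled Nets}\label{sec:attacks}
An image $x\in\R^n$ has $q$ colors on the torus $(\mathbb Z/N)^2$, so $n=qN^2$. We call its $n$ coordinates pixels and write $\bar x$ for their mean. The \emph{window} at a position $v$ is the square $v+\{0,\dots,\rho-1\}^2$ with all its colors. The \emph{patch} $x_v\in\R^D$ is the restriction of $x$ to that window, where $D=q\rho^2\ge2$. Positions are \emph{separated} if no window meets two of their windows.

A stack of convolutions and ReLUs with stride one, receptive field $\rho\times\rho$ and $C$ output channels computes the feature maps $v\mapsto\varphi_c(x_v)$, $1\le c\le C$. Each $\varphi_c:\R^D\to\R$ is continuous and piecewise affine. Let $\ell$ be a common Lipschitz constant of these functions for the norm $\|\cdot\|_\infty$. Put
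\[
x^\circ=\begin{cases}x-\bar x\one&\text{in the centered model,}\\ x&\text{in the concatenated model,}\end{cases}
\qquad F_c(x)=\max_v\varphi_c(x^\circ_v).
\]
An affine layer and a softmax follow the pooling. For the true class $y$ and a target class $t$, the logarithm of the ratio of their probabilities is
\begin{equation}\label{eq:loss}
L(x)=\ln\frac{P_t(x)}{P_y(x)}=S(x)+A(x)+b,\qquad S=\sum_ca_cF_c,\qquad A(x)=\frac1{N^2}\sum_{v,c}\beta_c\varphi_c(x_v).
\end{equation}
In the centered model $\beta=0$. We assume that every $a_c\ne0$. We call the net a \emph{detector} if every $a_c<0$, so that each max-pooled feature counts as evidence for $y$. A maximum can be computed by ReLUs, so both models are ReLU nets.

Fix a budget $\alpha>0$ and let $Q=\{z:\|z-x\|_\infty\le\alpha\}$. IFGSM starts at $x^{(0)}=x$ and sets
\begin{equation}\label{eq:ifgsm}
x^{(m)}=\Clip_Q\big(x^{(m-1)}+\epsilon_md^{(m)}\big),\qquad d^{(m)}=\sign\nabla L(x^{(m-1)}),
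\end{equation}
with $\sign 0=0$. The step sizes $\epsilon_m>0$ are arbitrary and may be chosen adaptively. The \emph{strength} after $m$ steps is
\[
\tau_m=\min(\alpha,\ \epsilon_1+\dots+\epsilon_m),
\]
and $\|x^{(m)}-x\|_\infty\le\tau_m$. With two classes, \eqref{eq:ifgsm} is both the untargeted and the targeted attack for the cross-entropy loss. With more classes, it is the targeted margin attack of \cite{Gowal}.

As in back-propagation through a max-pooling layer, the gradient uses one maximizing position $v_c$ for each channel. At a kink, $\nabla\varphi_c(p)$ may be any element of $\partial\varphi_c(p)$, the convex hull of the gradients of the pieces that meet $p$. Our hypotheses and conclusions refer to all such choices. Let $E_v$ place a patch in the window $v$ of an otherwise zero image. Then
\begin{equation}\label{eq:grad}
\nabla L(z)=\sum_ca_cE_{v_c}\nabla\varphi_c(z^\circ_{v_c})+h(z),
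\end{equation}
where the \emph{background gradient} $h$ is
\[
h(z)=-\frac1n\Big(\sum_ca_c\ip{\nabla\varphi_c(z^\circ_{v_c})}{\one}\Big)\one\quad\text{(centered)},\qquad h(z)=\nabla A(z)\quad\text{(concatenated)}.
\]
The entries of $h$ are only $O(N^{-2})$. Nevertheless, they decide the step at every pixel outside the $C$ windows $v_c$.

We measure the attack by its \emph{efficiency}
\[
\eff(L)=\frac{\sup\,[L(x^{(m)})-L(x)]}{\max_{z\in Q}L(z)-L(x)}\in[0,1],
\]
where the supremum is over all $m\ge0$ and all step sizes, and $0/0=0$.

\section{Analysis of IFGSM on a Given Image}\label{sec:det}
The concave function $L(x)=\bar x-\max_jx_j$ shows the mechanism. Its gradient has sign $-1$ at the brightest pixel and $+1$ elsewhere. If $K$ pixels compete for the maximum, each of them is pushed down about once in $K$ steps and is pushed up the rest of the time. The image drifts to $x+\alpha\one$, where $L$ has its original value. The next theorem shows that the background gradient takes over in the same way in any net.

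\begin{theorem}\label{thm:det}
Consider either model, with any weights and any image $x$. Let $v_1,\dots,v_K$ be separated positions. Suppose that $\sigma\in\{\pm1\}^n$ satisfies $\sign h_j(z)=\sigma_j$ for all $z\in Q$ and all pixels $j$ in their windows. In the centered model, take $\sigma$ constant. Then for every channel $c$, all step sizes and all $m$,
\begin{equation}\label{eq:det}
F_c(x^{(m)})\ \ge\ \frac1K\sum_{i=1}^K\varphi_c\big((x+\tau_m\sigma)^\circ_{v_i}\big)-\frac{16C\ell\alpha}{K}.
\end{equation}
If the attack starts at any other point of $Q$, the same holds as soon as $\epsilon_1+\dots+\epsilon_m\ge2\alpha$.
\end{theorem}

\begin{proof}
For a family $P=(P_1,\dots,P_K)$ of sets of pixels, define the seminorm
\[
\|e\|_P=\frac1K\sum_{i=1}^K\max_{j\in P_i}|e_j|.
\]
We first show that clipping prevents errors from accumulating.

\begin{lemma}\label{lem:couple}
Run the recursion \eqref{eq:ifgsm} with steps $\epsilon_m\le2\alpha$ and with arbitrary directions such that $\|d^{(m)}-\sigma\|_P\le\theta$ for all $m$. Then $\|x^{(m)}-x-\tau_m\sigma\|_P\le4\alpha\theta$ for all $m$. For another starting point in $Q$, this holds once $\epsilon_1+\dots+\epsilon_m\ge2\alpha$.
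\end{lemma}
\begin{proof}
Let $m_0$ be the largest index with $\epsilon_{m_0+1}+\dots+\epsilon_m\ge2\alpha$, and let $m_0=0$ if there is none. In both cases this sum is less than $4\alpha$. Start a second sequence at $x^{(m_0)}$, with the same steps and the constant direction $\sigma$. At time $m$ it equals $x+\tau_m\sigma$: in the first case it has had time to cross the box, and in the second case it started at $x$. Clipping is $1$-Lipschitz in each coordinate. Hence step $i$ increases the $\|\cdot\|_P$ distance between the two sequences by at most $\epsilon_i\theta$.
\end{proof}

A sign step longer than $2\alpha$ has the same effect as one of length $2\alpha$, so we may assume $\epsilon_m\le2\alpha$. By \eqref{eq:grad} and separation, $d^{(m)}$ equals $\sigma$ on all but at most $C$ of the $K$ windows. The lemma applies to these windows with $\theta=2C/K$, and gives
\[
\frac1K\sum_i\|(x^{(m)}-x-\tau_m\sigma)_{v_i}\|_\infty\le\frac{8C\alpha}K.
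\]
In the centered model, $d^{(m)}$ equals $\sigma$ at all but at most $CD$ pixels of the image. Applying the lemma to the $n$ single pixels, and using $KD\le n$, we get
\begin{equation}\label{eq:mean}
\big|\overline{x^{(m)}}-\bar x-\tau_m\bar\sigma\big|\le\frac{8CD\alpha}n\le\frac{8C\alpha}K.
\end{equation}
Now bound the maximum that defines $F_c$ from below by the average over $v_1,\dots,v_K$, and use the Lipschitz constant $\ell$.
\end{proof}

\subsection{Case 1. One convolutional layer and any image}
Let $F_c^{[K]}(x)$ be the largest average of $\varphi_c(x_v^\circ)$ over $K$ separated positions.

\begin{corollary}\label{cor:topK}
In the centered model, let $\varphi_c(p)=\ReLU(\ip{w_c}p+b_c)$. Suppose that $\sum_ca_c\ip{w_c}\one\ne0$ and that $F_c(x)>2\ell\alpha$ for all $c$. Then for all $c$, $K$, $m$ and all step sizes,
\[
F_c(x^{(m)})\ge F_c^{[K]}(x)-16C\ell\alpha/K.
\]
\end{corollary}
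\begin{proof}
On $Q$ we have $\|z^\circ-x^\circ\|_\infty\le2\alpha$, so $F_c>0$ there. Thus $h=-n^{-1}\sum_ca_c\ip{w_c}\one\,\one$ throughout $Q$. Theorem~\ref{thm:det} applies, and $(x+\tau_m\sigma)^\circ=x^\circ$ because $\sigma$ is constant.
\end{proof}

So IFGSM cannot remove a feature that the image shows many times at nearly full strength.

\subsection{Case 2. Any number of layers and a repeated image}
We now work in the regime of \cite{DOW}, where no hidden unit of the feature maps changes sign. Tiling a larger torus with copies of an image changes neither the maxima nor the averages of its feature maps, so the output of the net stays the same. The behavior of the attack does not.

\begin{theorem}\label{thm:tile}
Consider either model, with any depth and weights. Let $\hat x$ be an image of side at least $2\rho$. Suppose that each $\varphi_c$ is affine near each patch of $\hat x^\circ$, that each channel has a unique maximizing position, and that $\hat\sigma=\sign h(\hat x)$ has no zero entry in the windows of these positions. Then there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $x$ is a tiling by $K$ copies of $\hat x$, then some $z\in Q$ has $L(z)-L(x)=\alpha\|\nabla L(\hat x)\|_1$, whereas for all $m$ and all step sizes,
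\begin{equation}\label{eq:tile}
F_c(x^{(m)})-F_c(x)\ge\tau_m\ip{\nabla F_c(\hat x)}{\hat\sigma}-16C\ell\alpha/K.
\end{equation}
For a detector,
\[
L(x^{(m)})-L(x)\le\tau_m\ip{\nabla L(\hat x)}{\hat\sigma}+16C\ell\alpha\|a\|_1/K.
\]
In the centered model both inner products are zero.
\end{theorem}
\begin{proof}
Choose $\alpha_0$ so that each $\varphi_c$ is affine within $\ell_\infty$ distance $3\alpha_0$ of each patch of $\hat x^\circ$, and so that the two largest values of each feature map differ by more than $4\ell\alpha_0$. Then $L$ and the $F_c$ are affine on the box of radius $\alpha_0$ around $\hat x$. The tiling of $\hat x+\alpha\sign\nabla L(\hat x)$ is the required $z$.

At every point of $Q$, each channel is maximized at a copy of its maximizing position in $\hat x$. Therefore $h$ equals the tiling of $h(\hat x)/K$ throughout $Q$. The $K$ copies of a position are separated, and Theorem~\ref{thm:det} gives \eqref{eq:tile}. For a detector, multiply \eqref{eq:tile} by $a_c<0$, sum over $c$, and add
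\[
A(x^{(m)})-A(x)\le\tau_m\|\nabla A(\hat x)\|_1=\tau_m\ip{\nabla A(\hat x)}{\hat\sigma}.
\]
In the centered model $\hat\sigma=\pm\one$, and $L$ and $F_c$ are constant in this direction.
\end{proof}

\begin{remark}
In the concatenated model, $\hat\sigma$ depends neither on $a$ nor on the scale of $\beta$, and it changes sign with $\beta$. So for one of the choices $\pm\beta$, the attack on a detector gains at most $\alpha\|\nabla A(\hat x)\|_1+O(\alpha/K)$, however small $\beta$ is. Exact ties between the copies are not needed. If $x$ is moved by $\zeta$ in $\ell_\infty$, with $\alpha+\zeta\le\alpha_0$, the same proof gives \eqref{eq:tile} with an additional error $4\ell\zeta$.
\end{remark}

\section{Analysis of IFGSM on Large Random Images}\label{sec:gauss}
\subsection{Models and assumptions}
A large random image supplies its own near ties, and this lets us remove the restriction on the budget. From now on the pixels of $x$ are independent $\mathcal N(0,1)$ variables. The features $\varphi_c$, the weights $a,\beta$ and the budget $\alpha$ are fixed, and $N\to\infty$. We write $o(1)$ for an error that tends to zero in probability, uniformly in $m$ and in the step sizes. We use the following conditions on the weights.
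\begin{itemize}
\item[(H1)] Each $\varphi_c$ is positively homogeneous, as it is when the hidden layers have no biases. It attains a positive maximum $r_c$ on the Euclidean unit sphere at exactly one point $u_c$. When extended by zero, no two of the $u_c$ are translates of each other.
\item[(H2)] \emph{Centered model.} The number $-\sum_ca_c\ip{g_c}\one$ has the same sign $s\in\{\pm1\}$ for all $g_c\in\partial\varphi_c(u_c)$. We put $\sigma_c=s\one\in\R^D$.

\emph{Concatenated model.} For each $c$, the restriction of $\sign h(E_0u_c)$ to the window $0$ is a vector $\sigma_c\in\{\pm1\}^D$ that does not depend on the choice of gradients. We put $s=0$.
\item[(H3)] Each $\varphi_c$ is linear near $u_c$.
\end{itemize}
Condition (H3) serves only to turn inequalities into equalities. Section~\ref{sec:random} shows that all three conditions hold for one convolutional layer with almost any weights.

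We call $w_c=r_cu_c$ the \emph{effective filter} of channel $c$. For $\varphi_c=\ReLU\ip{w_c}\cdot$ it is the filter itself. Define
\begin{gather*}
\Gamma_c=|a_c|\,\|w_c\|_1-s\,a_c\ip{w_c}\one\ \ge0,\qquad \Gamma=\sum_c\Gamma_c,\qquad\Gamma_+=\sum_{a_c>0}\Gamma_c,\\
\Xi=\sum_{a_c<0}a_c\ip{w_c}{\sigma_c-s\one}.
\end{gather*}
In the centered model $\Xi=0$. In the concatenated model, $\Xi$ is the side effect of attacking the averages, and it changes sign with $\beta$.

\subsection{The gain as a function of the attack strength}
\begin{theorem}\label{thm:law}
Assume (H1) and (H2). Then $\Gamma>0$, and for every $\alpha>0$,
\begin{align}
F_c(x^{(m)})-F_c(x)&\ge\tau_m\ip{w_c}{\sigma_c-s\one}-o(1)\qquad\text{for every }c,\label{eq:noerase}\\
S(x^{(m)})-S(x)&\le\tau_m(\Gamma_++\Xi)+o(1),\label{eq:gain}\\
\max_{z\in Q}S(z)-S(x)&\ge\alpha\Gamma-o(1).\label{eq:opt}
\end{align}
The bound \eqref{eq:opt} is reached at a point $z$ with $A(z)=A(x)+o(1)$. Under (H3), both \eqref{eq:gain} and \eqref{eq:opt} are equalities.
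\end{theorem}

In the centered model, \eqref{eq:noerase} says that in the limit no pooled feature ever decreases.

\begin{proof}
Let $R=2\sqrt{\ln N}$, so that $e^{-R^2/2}=N^{-2}$. Call $(c,v)$ a \emph{peak} if
\[
\varphi_c(x_v)\ge r_cR-5(\alpha+1)\ell.
\]
Let $x_v^+$ be the restriction of $x$ to the union of the windows that meet the window $v$. We compare it with $u_c$ extended by zero. The following lemma describes the peaks.

\begin{lemma}\label{lem:peaks}
Assume (H1).
\begin{itemize}
\item[(a)] We have $w_c\in\partial\varphi_c(u_c)$, and $\varphi_c(p)\le\ip{w_c}p$ on an open cone around $u_c$. Under (H3), equality holds on such a cone.
\end{itemize}
Fix $\eta\in(0,1]$ and $d\in\R^D$ with $\|d\|_\infty\le2\alpha$. With probability tending to one, the following hold.
\begin{itemize}
\item[(b)] $|\bar x|\le1/R$, and $\ip{w_c}{x_v}\le r_cR$ for all $c$ and $v$.
\item[(c)] There are at most $N^{o(1)}$ peaks. Each satisfies $\|x_v^+/R-u_c\|_2\le\eta$, and distinct peaks have disjoint windows.
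\item[(d)] Each channel $c$ has at least $e^{\eta R/2}$ separated peaks $v$ with
\[
\varphi_c(x_v+d)\ge r_cR+\ip{w_c}d-3\ell\eta.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) For small $e$, the segment from $u_c$ to $u_c+e$ lies in one linear piece, whose gradient $g_e$ belongs to $\partial\varphi_c(u_c)$. Letting $\lambda\downarrow0$ in $\varphi_c(u_c+\lambda e)\le r_c\|u_c+\lambda e\|_2$ gives $\ip{g_e}e\le\ip{w_c}e$. Hence $\varphi_c(u_c+e)\le\ip{w_c}{u_c+e}$, and homogeneity extends this to a cone. It also follows that no hyperplane strictly separates $w_c$ from $\partial\varphi_c(u_c)$, so $w_c$ belongs to this set. Under (H3) the set is a single point. Note that $r_c\le\|w_c\|_1\le\ell$.

(b) The mean has variance $1/n$. Also $\Pr(\ip{u_c}{x_v}>R)\le N^{-2}/R$, and we take a union bound.

(c) A standard Gaussian vector of fixed dimension has norm above $\lambda\ge2$ with probability at most $\lambda^{O(1)}e^{-\lambda^2/2}$. So $\|x_v^+\|_2\le R+1$ for all $v$, with probability tending to one. A peak has $\|x_v\|_2\ge\varphi_c(x_v)/r_c\ge R-O(1)$. Hence the expected number of peaks is at most $e^{O(R)}=N^{o(1)}$, and Markov's inequality applies. At a peak, the part of $x_v^+$ outside the window has squared norm $O(R)$, and $\varphi_c(x_v/\|x_v\|_2)\ge r_c-O(1/R)$. By compactness and the uniqueness of $u_c$, we get $x_v^+/R\to u_c$ uniformly over peaks.

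Suppose that the windows of two peaks $(c,v)$ and $(c',v')$ meet. Then $x_{v'}$ is part of $x_v^+$. There are finitely many possible offsets $v'-v$, so for large $N$ the patch of $u_c$ at this offset must equal $u_{c'}$. Both vectors have norm one, so $u_{c'}$ is a translate of $u_c$. By (H1), $c=c'$. A nonzero function of finite support is not invariant under a nonzero translation, so $v=v'$.

(d) Let $\xi=-d+\ip d{u_c}u_c$, which is orthogonal to $u_c$. Consider the Euclidean ball of radius $\eta$ around $(R-2\eta)u_c+\xi$. Its points have squared norm at most $(R-\eta)^2+O(1)$, so its Gaussian measure is $\Omega(N^{-2}e^{\eta R})$. A grid of spacing $2\rho$ provides $\Omega(N^2)$ separated positions, and their patches are independent. By Chebyshev's inequality, at least $e^{\eta R/2}$ of these patches lie in the ball, with probability tending to one. For such a patch, $x_v+d$ is within $\eta$ of $(R-2\eta+\ip d{u_c})u_c$, which gives the stated bound. Moreover $\varphi_c(x_v)\ge r_cR-(4\alpha+3)\ell$, so $(c,v)$ is a peak.
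\end{proof}

We return to the theorem. In the centered model, (a) and (H2) give
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_c|a_c|\,\|w_c\|_1+\Big|\sum_ca_c\ip{w_c}\one\Big|.
\end{equation}
In the concatenated model the last term is absent. In both cases $\Gamma>0$.

\emph{Step 1. Only peaks matter.} For $z\in Q$ we have $\|z^\circ-x\|_\infty\le2\alpha+1$. By (d) with $d=0$, any position $v$ that attains $F_c(z)$ has $\varphi_c(x_v)\ge r_cR-(4\alpha+5)\ell$, so it is a peak. By (c), $z_v^\circ/R$ is then close to $u_c$. Thus (a) and (b) give
\begin{equation}\label{eq:star}
F_c(z)\le\max_{v:\,(c,v)\text{ peak}}\ip{w_c}{z^\circ_v}\le r_cR+\max_{v:\,(c,v)\text{ peak}}\ip{w_c}{(z^\circ-x)_v}.
\end{equation}
Under (H3) the first inequality is an equality. Taking $z=x$, and using (d) with arbitrarily small $\eta$, we find $F_c(x)=r_cR+o(1)$.

For a piecewise linear function, $\partial\varphi(p')\subseteq\partial\varphi(p)$ when $p'$ is near $p$. By homogeneity, these sets do not change under positive scaling of the point. So (c) and (H2) imply that $h(z)$ has sign $\sigma_c$ on the window of every peak of channel $c$, for all $z\in Q$. Theorem~\ref{thm:det} therefore applies to any separated set of peaks. By \eqref{eq:mean} and (b),
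\begin{equation}\label{eq:shift}
(x^{(m)})^\circ=x^{(m)}-(\tau_ms+o(1))\one
\end{equation}
in the centered model. This is trivially true in the concatenated model as well.

\emph{Step 2. The bounds on IFGSM.} Fix $\eta$ and a finite grid of mesh $\eta$ in $[0,\alpha]$. For each grid point $\tau$, apply (d) with $d=\tau(\sigma_c-s\one)$. If $|\tau_m-\tau|\le\eta$, the resulting $K\ge e^{\eta R/2}$ peaks satisfy
\[
\varphi_c\big((x+\tau_m\sigma)^\circ_v\big)\ge r_cR+\tau_m\ip{w_c}{\sigma_c-s\one}-O(\eta)-o(1).
\]
Since $K\to\infty$ and $\eta$ is arbitrary, \eqref{eq:det} gives \eqref{eq:noerase}. In the other direction, \eqref{eq:star}, \eqref{eq:shift} and $\|x^{(m)}-x\|_\infty\le\tau_m$ give
\begin{equation}\label{eq:create}
F_c(x^{(m)})-F_c(x)\le\tau_m\big(\|w_c\|_1-s\ip{w_c}\one\big)+o(1).
\end{equation}
Use \eqref{eq:noerase} when $a_c<0$ and \eqref{eq:create} when $a_c>0$. The weighted sum is \eqref{eq:gain}.

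\emph{Step 3. A better perturbation.} Let $z-x$ equal $\alpha\sign(a_cw_c)$ on the window of each peak $(c,v)$, and $\alpha s$ at all other pixels. This is well defined by (c). The peaks cover $N^{o(1)}$ pixels, so $z^\circ=z-(\alpha s+o(1))\one$ and $A(z)=A(x)+o(1)$. Put $d=\alpha(\sign(a_cw_c)-s\one)$. Then \eqref{eq:star} and (d) give $F_c(z)=r_cR+\ip{w_c}d+o(1)$. Since $a_c\ip{w_c}d=\alpha\Gamma_c$, we obtain \eqref{eq:opt}.

\emph{Step 4. Equality under (H3).} Let $f_c(z)$ be the maximum of $\ip{w_c}{z_v}$ over the peaks of channel $c$. On $Q$ we now have $F_c(z)=f_c(z)-\bar z\ip{w_c}\one$ in the centered model, and $F_c=f_c$ in the concatenated model. Since $|f_c(z)-f_c(x)|\le\alpha\|w_c\|_1$ and $|\bar z-\bar x|\le\alpha$, formula \eqref{eq:Gamma} gives the reverse of \eqref{eq:opt}.

Consider a pixel $j$ in the window of a peak $(c,v)$, and index $w_c$ and $\sigma_c$ by the pixels of that window. Suppose that $w_c(j)\ne0$. Peak windows are disjoint and $h=O(N^{-2})$. So the direction at $j$ is $\sign(a_cw_c(j))$ when $v$ is the selected maximizer of channel $c$, and it is $\sigma_c(j)$ otherwise.

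Let $a_c<0$. We claim that $w_c(j)(x^{(m)}_j-x_j)\le\tau_mw_c(j)\sigma_c(j)$. If $\sigma_c(j)=\sign w_c(j)$, this follows from $|x_j^{(m)}-x_j|\le\tau_m$. Otherwise the two possible directions coincide, and equality holds. By \eqref{eq:star} and \eqref{eq:shift}, the claim gives the reverse of \eqref{eq:noerase} for this channel.

Let $a_c>0$. We show by induction that $f_c(x^{(m)})=f_c(x)+\tau_m\|w_c\|_1$, which is the largest possible value. If this holds at time $m$, the selected peak must have had the value $f_c(x)$ initially, and its perturbation must be $\tau_m\sign w_c$ on the support of $w_c$. The next step turns this into $\tau_{m+1}\sign w_c$, which completes the induction. So \eqref{eq:create} is an equality for this channel, and hence \eqref{eq:gain} is an equality.
\end{proof}

Under (H3), the limiting gain in $S$ depends on the steps only through $\tau_m$. Any number of iterations thus does exactly as well on the max-pooled features as one FGSM step of the same strength.

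\begin{corollary}\label{cor:half}
In the centered model, assume (H1) and (H2). Then for every $\alpha>0$,
\[
\eff(L)\le\frac{\Gamma_+}\Gamma+o(1)\qquad\text{and}\qquad\eff(L)+\eff(-L)\le1+o(1),
\]
with equalities under (H3). For a detector, $\eff(L)=o(1)$.

Suppose further that the detector has two classes and output bias $b=-\nu-R\sum_ca_cr_c$, where $\nu>0$ and $R=2\sqrt{\ln N}$. Then for every $\alpha>\nu/\Gamma$, with probability tending to one, $Q$ contains an image assigned to $t$, while all iterates of IFGSM are assigned to $y$.
\end{corollary}
\begin{proof}
Here $L=S+b$ and $\Xi=0$, so the first bound follows from Theorem~\ref{thm:law}. Replacing $a$ by $-a$ replaces $s$ by $-s$ and preserves each $\Gamma_c$. It therefore replaces $\Gamma_+$ by $\Gamma-\Gamma_+$. A detector has $\Gamma_+=0$. With the stated bias, $L(x)=-\nu+o(1)$, and the last claim follows from \eqref{eq:gain} and \eqref{eq:opt}.
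\end{proof}

\subsection{Remark on local maxima and starting points}
The failure is not caused by local maxima. For a centered detector with one convolutional layer, each $F_c$ is convex, so $L$ is concave. Nor is it caused by the starting point. By the last sentence of Theorem~\ref{thm:det}, the proofs of \eqref{eq:noerase} and \eqref{eq:gain} apply to all starting points in $Q$ at once, as soon as the steps add up to $2\alpha$. If IFGSM is started at the optimal attack on a centered detector, it gives the whole gain back.

\section{Nets with Random Weights}\label{sec:random}
All hidden weights and the $\beta_c$ of the concatenated model are now independent standard Gaussians, and there are no hidden biases. A \emph{random classifier} has independent $a_c\sim\mathcal N(0,1)$. A \emph{random detector} has the weights $-|a_c|$ instead.

\subsection{Case 1. One convolutional layer}
\begin{theorem}\label{thm:one}
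Let $\varphi_c=\ReLU\ip{w_c}\cdot$. In both models, (H1)--(H3) hold for Lebesgue-almost all weights. For random weights and every $\alpha>0$, the following hold.
\begin{itemize}
\item[(i)] \emph{Centered model.} For a random classifier, $\mathbb E\,\eff(L)\to1/2$ as $N\to\infty$, for every $C$. If then $C\to\infty$, we have $\eff(L)\to1/2$ in probability. For a random detector, $\eff(L)\to0$ in probability as $N\to\infty$, for every $C$.
\item[(ii)] \emph{Concatenated model.} Let $N\to\infty$ and then $C\to\infty$. For a random classifier, $\mathbb E\,\eff(L)\to1/2$. For a random detector and any $\eta>0$, the lower limit of $\Pr(\eff(L)\le\eta)$ is at least $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $u_c=w_c/\|w_c\|_2$. For almost all weights, these vectors are distinct and have no zero entries, which gives (H1) and (H3). In the centered model, (H2) only says that $\sum_ca_c\ip{w_c}\one\ne0$.

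In the concatenated model, let $v$ be a position whose window meets the window $0$. The number $\ip{w_{c'}}{(E_0w_c)_v}$ is a nonzero polynomial in the weights, so it is nonzero almost everywhere. Thus no choice of gradients arises in (H2). For a pixel $j$ of the window $0$, the number $N^2h_j(E_0u_c)$ is a sum of distinct monomials $\beta_{c'}w_{c'}(i)$, one for each active unit that sees $j$. The sum contains $\beta_cw_c(j)$, so it is not empty. There are finitely many such sums, and each is nonzero almost everywhere. This proves (H2).

(i) By Corollary~\ref{cor:half}, $\eff(L)\to\Gamma_+/\Gamma$. For a detector this is zero. For a classifier, the symmetry $a\mapsto-a$ shows that its mean is $1/2$. As $C\to\infty$, the sums of $a_c\ip{w_c}\one$ over all channels and over those with $a_c>0$ are $o(C)$, by the law of large numbers. The same law gives $\Gamma/C\to\mathbb E|a_1|\,\mathbb E\|w_1\|_1$, and $\Gamma_+/C$ tends to half of this value.

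(ii) Let $\Lambda$ be the $\ell_\infty$ Lipschitz constant of $\sum_c\beta_c\varphi_c$. It is also a Lipschitz constant of $A$. The function $\sum_c\beta_c\varphi_c$ has at most $(C+1)^D$ linear pieces. Given the filters, each coordinate of its gradient on each piece is a centered Gaussian with variance at most $\sum_c\|w_c\|_2^2$. Hence $\Lambda=O(\sqrt{C\ln C})$ in probability, and $\Lambda/\Gamma\to0$. By the equality case of Theorem~\ref{thm:law},
\[
\eff(L)=\max\Big(0,\frac{\Gamma_++\Xi}\Gamma\Big)+O(\Lambda/\Gamma)+o(1).
\]
Given $a$ and the filters, $\Xi$ has a symmetric distribution, because it is odd in $\beta$. For a classifier, $\Gamma_+/\Gamma\to1/2$ and $|\Xi|\le\Gamma-\Gamma_+$. So the maximum with $0$ has no effect in the limit, and the mean tends to $1/2$. For a detector, $\Gamma_+=0$, and $\Xi\le0$ with probability at least $1/2$.
\end{proof}

\subsection{Case 2. Multiple layers}
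We now follow the convolution by any fixed number of $1\times1$ convolutions, as in \cite{NiN}. For a width $k$ and a depth $l_0\ge1$, let
\[
\psi_0(p)=p,\qquad\psi_l=k^{-1/2}\ReLU(W_l\psi_{l-1})\in\R^k\quad(1\le l\le l_0),\qquad\varphi_c=\ReLU\ip{\omega_c}{\psi_{l_0}}.
\]
The point $u_c$ can now lie on a kink, so (H3) may fail. We discard channels that vanish identically, since they affect neither $L$ nor the attack. If none remains, then $\eff(L)=0$.

\begin{theorem}\label{thm:deep}
Consider the centered model, and fix $D$, $C$, $l_0$ and $\alpha$. Let $N\to\infty$ and then $k\to\infty$. For a random classifier, the upper limit of $\mathbb E\,\eff(L)$ is at most $1/2$. For a random detector, $\eff(L)\to0$ in probability.
\end{theorem}
\begin{proof}
We show that, with probability tending to one as $k\to\infty$, either no channel remains or (H1) and (H2) hold. The theorem then follows from Corollary~\ref{cor:half} and the symmetry $a\mapsto-a$. The main point is that the kinks of a wide net are small, an idea also used in \cite{BBC}.

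\emph{Step 1. Properties of one layer.} The activation patterns divide $\R^D$ into at most $(k+1)^{Dl}$ closed convex cones on which $\psi_l$ is linear. Let $\mathcal J_l$ be the set of its Jacobians on these cones. Condition on the layers before $l$, and consider the subspaces $X=\operatorname{range}J+\operatorname{range}J'$ with $J,J'\in\mathcal J_{l-1}$. There are polynomially many of them, and each has dimension at most $2D$. With probability tending to one, $\|W_l\|\le3\sqrt k$, and the following hold for every such $X$, all $\zeta,\zeta'\in X$ with $\zeta\ne0$, and the rows $W_{l,i}$ of $W_l$.
\begin{itemize}
\item[(1)] $|\ip{W_{l,i}}\zeta|\le\|\zeta\|_2\ln k$ for every $i$.
\item[(2)] Fewer than $2D$ rows are orthogonal to $\zeta$.
\item[(3)] At least $k/4$ rows satisfy both $\ip{W_{l,i}}\zeta>0$ and $|\ip{W_{l,i}}{\zeta'}|\ge\|\zeta'\|_2/2$.
\end{itemize}
Statement (1) is a Gaussian tail bound for the projections of the rows onto $X$, followed by a union bound. Statement (2) holds almost surely, because these projections are in general position. In (3), one row has the property with probability at least $\frac12\Pr(|\mathcal N(0,1)|\ge\frac12)>0.3$, by the symmetry $W_{l,i}\mapsto-W_{l,i}$. For fixed $X$, these events form a class of bounded VC dimension. For such a class, the frequencies in $k$ independent samples are uniformly within $0.05$ of the probabilities, except with probability $e^{-\Omega(k)}$ \cite{VC}. A union bound over $X$ gives (3).

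\emph{Step 2. Properties of $\psi_l$.} We argue by induction on $l$. Each $J\in\mathcal J_l$ has the form $k^{-1/2}\Pi W_lJ_0$, where $J_0\in\mathcal J_{l-1}$ and the diagonal matrix $\Pi$ marks the active units. Apply (3) with $\zeta=J_0p$, for $p$ inside the cone of $J$, and with $\zeta'=J_0e$. This and the bound on $\|W_l\|$ give
\[
4^{-l}\|e\|_2\le\|Je\|_2\le3^l\|e\|_2.
\]
Taking $\zeta=\zeta'=\psi_{l-1}(p)$ gives $\|\psi_l(p)\|_1\ge\frac12\,4^{-l}\sqrt k\,\|p\|_2$. Taking $\zeta=\psi_{l-1}(p)$ and $\zeta'=\zeta-\psi_{l-1}(p')$, for $p\ne0$ and $p'\ne p$, shows that $\psi_l$ is injective.

Let $\delta_l$ be the largest value of $\|J-J'\|$ for two cones of $\psi_l$ that share a point $p\ne0$. Their matrices $\Pi$ differ only at rows orthogonal to $\psi_{l-1}(p)\ne0$. By (1) and (2),
\[
\delta_l\le3\delta_{l-1}+3^{l-1}\sqrt{2D/k}\,\ln k.
\]
Since $\delta_0=0$, we get $\delta_{l_0}=O(k^{-1/2}\ln k)$. With probability tending to one, statement (1) also holds for the vectors $\omega_c$ and the subspaces built from $\mathcal J_{l_0}$. Hence the function $\tilde\varphi_c=\ip{\omega_c}{\psi_{l_0}}$ satisfies
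\begin{equation}\label{eq:jump}
\operatorname{diam}\partial\tilde\varphi_c(p)=O(k^{-1/2}\ln^2k)\qquad\text{for all }p\ne0.
\end{equation}

\emph{Step 3. Condition (H1).} Almost every linear functional has a unique maximizer on a given compact set, because the support function is differentiable almost everywhere. As $\psi_{l_0}$ is injective, $\tilde\varphi_c$ almost surely has a unique maximizer $u_c$ on the sphere. Let $r_c$ be the maximum. The channel remains exactly when $r_c>0$, and then $\varphi_c=\tilde\varphi_c$ near $u_c$.

The law of $W_1$ and the events above are invariant under rotations of $\R^D$. So $u_c$ is uniform on the sphere, and almost surely it has no zero entry. Two of the $u_c$ can then be translates only if they are equal. Condition on the $W_l$ and on $\omega_c$, and choose a unit vector $e\perp u_c$. If $u_c$ also maximizes $\tilde\varphi_{c'}$, the derivatives of $\tilde\varphi_{c'}$ at $u_c$ in the directions $\pm e$ are nonpositive. This means that
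\[
\ip{\omega_{c'}}{Je}\le0\le\ip{\omega_{c'}}{J'e}
\]
for two Jacobians at $u_c$ that do not depend on $\omega_{c'}$. The probability of this event is at most the angle between $Je$ and $J'e$. By Step 2 this angle is $O(\delta_{l_0})$, which tends to zero.

\emph{Step 4. Condition (H2).} The entries of $\psi_{l_0}$ are nonnegative. By Step 2, adding $\lambda\one/\sqrt k$ to $\omega_c$, with $\lambda>0$, raises $r_c$ by at least $\frac12\,4^{-l_0}\lambda$. The component of $\omega_c$ in this direction is an independent standard Gaussian, so $0<r_c\le\eta$ has probability $O(\eta)$. Since $u_c$ is uniform, $|\ip{u_c}\one|\le\eta$ also has probability $O(\eta)$. Outside these events, every remaining channel has $|\ip{w_c}\one|\ge\eta^2$.

The $a_c$ are independent with bounded densities. So if some channel remains, then $|\sum_ca_c\ip{w_c}\one|\ge\eta^3$, except with probability $O(\eta)$. By Lemma~\ref{lem:peaks}(a) and \eqref{eq:jump}, replacing each $w_c$ by any $g_c\in\partial\varphi_c(u_c)$ changes this sum by $O(\|a\|_1k^{-1/2}\ln^2k)$. Letting $k\to\infty$ and then $\eta\to0$ proves (H2).
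\end{proof}

\section{Modified Attacks}\label{sec:mod}
We return to fixed weights and to the Gaussian images of Section~\ref{sec:gauss}.

\subsection{Task 1. Adding momentum}
The momentum attack \cite{Dong} uses \eqref{eq:ifgsm} with
\[
d^{(m)}=\sign g^{(m)},\qquad g^{(m)}=\mu g^{(m-1)}+\frac{\nabla L(x^{(m-1)})}{\|\nabla L(x^{(m-1)})\|_1},\qquad g^{(0)}=0.
\]
Adam \cite{Adam} uses $d^{(m)}=g^{(m)}_1/(\sqrt{g_2^{(m)}}+\kappa)$, coordinate by coordinate. Here $g_1^{(m)}$ and $g_2^{(m)}$ are weighted averages of the past gradients and of their squares. The weights of a gradient that is $i$ steps old are proportional to $\mu_1^i$ and $\mu_2^i$, respectively.

\begin{theorem}\label{thm:momentum}
Under (H1) and (H2), the bound \eqref{eq:noerase} holds for the momentum attack with any fixed $\mu\in[0,1)$. For one convolutional layer with almost any weights, it also holds for clipped Adam with $\mu_1^2<\mu_2<1$, steps $\epsilon_m\le2\alpha$ and $0<\kappa=o(N^{-2})$.
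\end{theorem}
\begin{proof}
The proof of \eqref{eq:noerase} used the update rule only through Lemma~\ref{lem:couple}. So it suffices to show that $\|d^{(m)}-\sigma\|_P=o(1)$, for the family of $K\ge e^{\eta R/2}$ peak windows and, in the centered model, for the family of all single pixels.

Let $j$ be a pixel of such a family. The sets $\partial\varphi_c$ are compact, so (H2) gives $\sigma_jh_j=\Omega(N^{-2})$ on $Q$. Also $\|\nabla L\|_1=O(1)$. Let $m_*$ be a large constant times $\ln N$. Call $j$ \emph{idle} if it lay in no selected window during the last $m_*$ steps. At any time, at most $Cm_*$ of the $K$ windows contain a pixel that is not idle, and at most $CDm_*$ pixels are not idle. Since $\ln N=R^2/4$, both are vanishing fractions. It remains to show that $d^{(m)}$ is bounded and that $d_j^{(m)}=\sigma_j+o(1)$ at idle pixels.

For momentum, an idle pixel has $\sigma_jg_j^{(m)}\ge\Omega(N^{-2})-\mu^{m_*}/(1-\mu)>0$.

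For Adam, the proof of Theorem~\ref{thm:one} shows that no choice of gradients arises in (H2), so $h_j$ is constant on $Q$. At an idle pixel, the two averages are $h_j+O(\mu_1^{m_*})$ and $h_j^2+O(\mu_2^{m_*})$. Hence $d_j^{(m)}=\sigma_j+o(1)$. Finally, a gradient of age $i$ has weight at most $\mu_1^i$ in the first average and at least $(1-\mu_2)\mu_2^i$ in the second. By the Cauchy--Schwarz inequality, $\|d^{(m)}\|_\infty^2\le(1-\mu_2)^{-1}(1-\mu_1^2/\mu_2)^{-1}$.
\end{proof}

\subsection{Task 2. Changing the backward pass}
The obstruction needs two things. The gradient of a maximum sees only one peak, and the sign gives full weight to the background on all the other peaks. Removing either one restores the attack. Changing the backward pass is a known remedy in practice \cite{Athalye,LC}, and here we can prove what it achieves.

\begin{theorem}\label{thm:repair}
Assume (H1)--(H3).
\begin{itemize}
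\item[(i)] Let $V_c=\{v:\varphi_c(x^\circ_v)\ge F_c(x)-5\ell\alpha\}$. The single step
\[
z=x+\alpha\sign\Big(h(x)+\sum_ca_c\sum_{v\in V_c}E_v\nabla\varphi_c(x_v^\circ)\Big)
\]
has $S(z)-S(x)=\alpha\Gamma+o(1)$. In the centered model it is therefore asymptotically optimal.
\item[(ii)] If $h$ is deleted from \eqref{eq:grad}, then IFGSM with any fixed step $\epsilon>0$ increases $L$ by at least $\alpha\sum_c|a_c|\,\|w_c\|_1-o(1)$ after $N^{o(1)}$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By parts (b) and (d) of Lemma~\ref{lem:peaks}, every $v\in V_c$ is a peak of channel $c$. These windows are disjoint, and $\nabla\varphi_c(x_v^\circ)=w_c$ on each of them. So $z-x=\alpha\sign(a_cw_c)$ on the support of $w_c$ in each such window. As before, $z^\circ=z-(\alpha s+o(1))\one$. Each value of the feature map changes by at most $2\ell\alpha$, so $F_c(z)$ is attained in $V_c$. Hence $a_c(F_c(z)-F_c(x))=\alpha\Gamma_c+o(1)$.

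(ii) Only peak windows move, so the image mean and $A$ change by $o(1)$. Channels with $a_c>0$ behave as in Step 4 of the proof of Theorem~\ref{thm:law}. If $a_c<0$, a peak window of channel $c$ moves only in the direction $-\sign w_c$. It reaches the boundary of the box after being selected $\lceil\alpha/\epsilon\rceil$ times. There are at most $N^{o(1)}$ peaks, so within $N^{o(1)}$ iterations the selected peak is one that has already reached the boundary. From then on, $f_c(x^{(m)})\le f_c(x)-\alpha\|w_c\|_1$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We computed the relation between attack strength and loss for IFGSM on max-pooled CNNs, and compared it with the optimum. The attack collects the gain from raising features. It misses the gain from lowering them, apart from a side effect of the average-pooled branch. This costs half of the gain for a random classifier and all of it for a centered detector. More iterations and better step sizes do not help, so a robustness evaluation of such nets should include an attack like those of Theorem~\ref{thm:repair}.

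The results have limits. They concern global max pooling and say nothing about nets with average pooling alone. We verified (H1) and (H2) for the architectures of Section~\ref{sec:random}. For stacks of spatial convolutions they remain assumptions, and for these nets we otherwise have only the results of Section~\ref{sec:det}. Theorem~\ref{thm:momentum} does not cover momentum without decay, $\mu=1$. Finally, the number of near ties in a Gaussian image grows slowly with $N$, and we report no experiments. On a natural image the size of the effect depends on how often a feature recurs at nearly its largest value, which can be measured through the quantity $F_c^{[K]}$ of Corollary~\ref{cor:topK}.

\end{document}
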